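# No Lotteries: The Price of Deterministic Monotone Encouragement Scorecards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair encouragement policies are usually optimized over a convex class, so the solution may be a lottery. Agencies, however, deploy scorecards that are deterministic and monotone in the risk factors. We determine what these two requirements cost together. Under a Gaussian copula with one index of access, no deterministic monotone scorecard has a smaller take-up gap than a cutoff on a single factor. For nonnegatively correlated factors, the worst-case error in reproducing a fixed number of a lottery's performance measures is of exact order $D^{-1/2}$, where $D$ is an explicit effective number of factors. For $d$ independent factors and $K$ measures, the exact order is $\log(1+\min\{K,d\})/\sqrt d$, for every $K$ up to the exponential of a polynomial in $d$. The rounding procedure that attains these rates needs no knowledge of responsiveness or treatment effects, so it applies without recommendation overlap.

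## 1. Introduction

A court or benefits agency often chooses whom to recommend for a program, while someone else decides whether treatment takes place. Zhou (2023) argues that fairness in this setting should be measured by the take-up that recommendations induce. That paper optimizes recommendations under budget and take-up constraints, and in its pretrial application it restricts them to *monotone scorecards*: a higher risk score never removes a recommendation.

The optimization is tractable because it permits randomization. Scorecard entries range over $[0,1]$, and the general algorithm returns a distribution over rules. A deployed decision matrix usually cannot do this.

**Example 1 (Supervised release).** An optimized matrix recommends supervision with probability 0.4 in one cell. A court may refuse to toss a coin. It could instead hash each defendant's record, but then some defendants are recommended while others with uniformly worse records are not.

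**Example 2 (Benefits outreach).** An agency can contact half of its clients and must keep take-up comparable across many groups. It may hope that with enough indicators of need, some fixed priority rule will do whatever a lottery does.

We ask how closely a deterministic monotone scorecard can reproduce the value, budget and take-up gaps of a randomized one. Without monotonicity, rich covariates make the error negligible. With $d$ independent fair binary factors, rounding each profile independently matches $K$ bounded measures to within $O(2^{-d/2}\sqrt{\log 2K})$. With monotonicity, we find the following.

1. **Combining factors cannot beat the fairest one.** If all factors are correlated in the same direction with a Gaussian index of access, a single-factor cutoff minimizes the gap at every recommendation rate (Theorem 1).
2. **Correlation sets the price.** For fixed $K$, the worst-case error is of order $D^{-1/2}$, where $1/D$ is the smallest variance of a weighted average of the standardized factors. A common positive correlation keeps $D$ bounded however many factors are recorded.
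3. **Additional groups cost a logarithm, up to a ceiling.** For independent factors the error is of order $\log K/\sqrt d$ while $K\le d$. It then stays at $\log d/\sqrt d$, even for exponentially many measures (Theorems 2 and 3).

For a planner, these rates identify how tight a parity requirement can be before a lottery becomes necessary.

## 2. Related Work

**Encouragement policies and monotone rules.** We take the model and the scorecard class from Zhou (2023), whose randomized policies follow Agarwal et al. (2018). Yang and Yang (2025) show that extreme points of linearly constrained monotone problems mix a few nested deterministic rules. We quantify the error from allowing no mixing.

**Removing randomization.** Dvoretzky et al. (1951) remove it exactly when covariates are atomless. Cotter et al. (2019) do so approximately by hashing, and point out that hashed rules are disorderly. Wu et al. (2022) derandomize while approximately preserving metric fairness. None of these guarantees preserves monotonicity.

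**Monotone Boolean functions.** The closest mathematical results concern independent fair bits. Blum et al. (1998) show that every monotone Boolean function has correlation $\Omega(1/\sqrt d)$ with a constant or with majority. O'Donnell and Wimmer (2013) raise this to $\Omega(\log d/\sqrt d)$ by also testing the $d$ coordinates. These are the cases $K=2$ and $K=d+2$ of our lower bound for that distribution. Conversely, the random formulas of Blum et al. limit polynomial-query learners to advantage $O(\log d/\sqrt d)$, and so imitate a fair coin.

To our knowledge, the sharp dependence on $K$ between these endpoints is new, as is its extension to all nondegenerate product distributions. So are the rounding of an arbitrary monotone lottery and the characterization for dependent factors.

**Techniques.** Our rounding combines the "tribes" architecture of Ben-Or and Linial (1985) with a polarizing walk in the spirit of Chattopadhyay et al. (2019). Our lower bound localizes the argument of Kahn et al. (1988), using the binary encoding of Bourgain et al. (1992) and an entropy-type influence as in Keller (2011). Keller et al. (2012) relate shifts of monotone sets to isoperimetry, a connection we use in Theorem 1.

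## 3. Encouragement model and scorecards

An individual has risk factors $X\in\mathbb R^d$, group $A$, recommendation $R$, treatment $T$ and outcome $Y\in[0,1]$. Let $\kappa(x,a)$ be the effect of a recommendation on take-up, and let $\tau(x,a)$ be the effect of treatment on the outcome.

A *scorecard* is a measurable, coordinatewise nondecreasing map $\pi:\mathbb R^d\to[0,1]$ giving the probability of recommendation. It is *deterministic* if it takes values in $\{0,1\}$, and we then write it as $\sigma$. Under the identifying assumptions of Zhou (2023), the value and the take-up gap between groups $a$ and $b$ are

$$V(\pi)=V(0)+\mathbb E[\pi(X)\kappa(X,A)\tau(X,A)],\qquad \Delta_{ab}(\pi)=\Delta_{ab}(0)+\mathbb E[\pi(X)w_{ab}(X)],$$

where

$$w_{ab}(x)=\kappa(x,a)\frac{P(a\mid x)}{P(a)}-\kappa(x,b)\frac{P(b\mid x)}{P(b)} .$$

Thus value, budget and gaps are moments $\mathbb E[\pi w]$, up to constants. We assume the ratios $P(a\mid x)/P(a)$ are bounded and rescale, so that a *weight* is a measurable function with $|w|\le1$.

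**Definition 1 (Price of determinism).** For a given law of $X$,

$$\Gamma_K=\sup_{\pi,\,w_1,\dots,w_K}\ \inf_{\sigma}\ \max_{k\le K}\big|\mathbb E[(\sigma-\pi)w_k]\big| .$$

**Assumption 1 (Gaussian copula).** $X_i=g_i(Z_i)$, where each $g_i$ is nondecreasing and $Z\sim N(0,\Sigma)$ has unit variances.

This allows binary and ordinal factors. It includes every product distribution, with $\Sigma=I$.

**Assumption 2 (Aligned, nondegenerate factors).** All entries of $\Sigma$ are nonnegative. For some $\omega>0$, each factor has a cutoff $c_i$ with $\omega\le P(X_i>c_i)\le1-\omega$.

Under these assumptions, define the *effective number of factors* by

$$\frac1D=\min\Big\{\nu^\top\Sigma\nu:\ \nu\ge0,\ \textstyle\sum_i\nu_i=1\Big\}.\tag{1}$$

Then $1\le D\le d$, and $D=d$ under independence. In ecology this quantity is the maximum diversity of a similarity matrix (Leinster and Meckes 2016).

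### 3.1 Beyond Gaussian copulas

Our upper bound needs only the following condition.

**Assumption 3 (Weakly dependent flags).** There are finitely many nondecreasing flags $F_i:\mathbb R^d\to\{0,1\}$ with $\omega\le\mathbb EF_i\le1-\omega$, a probability vector $\nu$, and $D\ge1$ such that $\xi_i=F_i-\mathbb EF_i$ satisfy

$$\mathbb E\exp\Big(\sum_i\nu_iv_i\xi_i(X)\Big)\le\exp\Big(\frac1{2D}\sum_i\nu_iv_i^2\Big)\quad\text{for all real vectors }v.$$

**Proposition 1.** Assumptions 1 and 2 imply Assumption 3, with $F_i=\mathbb 1\{x_i>c_i\}$, with $D$ given by (1), and with $\nu$ a minimizer in (1).

All proofs are in the appendix.

## 4. Audit: can a scorecard be fairer than its fairest factor?

Suppose that one index $S$, possibly unobserved, drives the disparity:

$$w_{ab}(X)=\mathbb E[\psi(S)\mid X]\quad\text{for a bounded nondecreasing }\psi.\tag{2}$$

For example, (2) holds if there are two groups, $A$ is independent of $X$ given $S$, $P(A=a\mid S)$ increases in $S$, and $\kappa\ge0$ depends only on the group.

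**Theorem 1 (A single factor minimizes the gap).** Suppose Assumption 1 and (2) hold, where $(Z,S)$ is jointly Gaussian and $S\sim N(0,1)$. Suppose $\rho_i=\operatorname{Corr}(Z_i,S)\ge0$ for all $i$, and let $i^*$ minimize $\rho_i$. Then every deterministic scorecard with $\mathbb E\sigma=\beta\in(0,1)$ satisfies

$$\Delta_{ab}(\sigma)\ \ge\ \Delta_{ab}(0)+\mathbb E\big[\mathbb 1\{Z_{i^*}>\Phi^{-1}(1-\beta)\}\,\psi(S)\big].$$

If $g_{i^*}$ is strictly increasing, a cutoff on $X_{i^*}$ attains the bound.

The theorem holds for any $d$ and $\Sigma$. With continuous factors it gives a short audit. If a cutoff on the least correlated factor favors group $a$ by more than the tolerance, then so does every deterministic scorecard with the same recommendation rate.

Suppose, for instance, that the groups are $\{S>0\}$ and $\{S\le0\}$, that $\kappa>0$ is constant, and that $\Delta_{ab}(0)=0$. At $\beta=1/2$ the bound is

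$$\Delta_{ab}(\sigma)\ge\frac{2\kappa}{\pi}\arcsin\rho_{i^*},\tag{3}$$

whereas recommending by a fair coin produces no gap.

## 5. Policy Optimization without Randomization

### 5.1 Monotone rounding

Algorithm 1 splits a scorecard into thin layers. It then uses the individual's own flags in place of coin tosses to push each layer toward 0 or 1. A raised flag always pushes upward, which preserves monotonicity. The indices are drawn once, at design time, so the output is a fixed function of $x$.

> **Algorithm 1 (Layered monotone rounding).**
>
> *Input:* a scorecard $\pi$, an integer $K\ge2$, and $(\xi,\nu,\omega,D)$ from Assumption 3.
>
> 1. Set $K_*=\min\{K,D\log2K\}$, $\ell=2+2\log K_*$ and $q=e^{-\ell}$. Set $M=\lceil q^{-1}\log(eD)\rceil$ and $N=\lceil128\,\omega^{-2}\log(MD)\rceil$.
> 2. For $j=1,\dots,M$, let $\theta_{j,0}(x)$ be $1-(1-\pi(x))/(1-q)^{j-1}$, clipped to $[0,q]$.
> 3. For each $j$ in turn and $n=0,\dots,N-1$, draw a fresh index $i\sim\nu$ and set $\theta_{j,n+1}=\theta_{j,n}+\xi_i\,\theta_{j,n}(1-\theta_{j,n})$.
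> 4. Return $\sigma(x)=\mathbb 1\{\max_j\theta_{j,N}(x)>1/2\}$.

We write $\mathbf E$ for expectation over the drawn indices.

**Theorem 2 (Rounding guarantee).** Under Assumption 3, Algorithm 1 returns a deterministic scorecard. For any weights $w_1,\dots,w_K$,

$$\mathbf E\max_{k\le K}\big|\mathbb E[(\sigma-\pi)w_k]\big|\ \le\ \gamma:=C_\omega\,\frac{1+\log\min\{K,\ D\log 2K\}}{\sqrt D},$$

where $C_\omega$ depends only on $\omega$.

**Corollary 1 (Exact feasibility).** Consider maximizing $\mathbb E[\pi w_1]$ subject to upper or lower bounds on $K-1$ other moments. Suppose Assumption 3 holds and some scorecard meets all the bounds with slack $s\ge\gamma$. Then for every feasible $\pi$ there is a feasible deterministic $\sigma$ with $\mathbb E[\sigma w_1]\ge\mathbb E[\pi w_1]-\gamma(1+1/s)$.

### 5.2 The rate cannot be improved

**Theorem 3 (Lower bound with many groups).** There is an absolute constant $c>0$ with the following property. For any $d$ independent factors and any $J\ge1$, there are mean-zero weights $w_1,\dots,w_J$ such that every deterministic scorecard with $1/4\le\mathbb E\sigma\le3/4$ satisfies

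$$\max_{k\le J}\mathbb E[\sigma w_k]\ \ge\ c\,\frac{\log(1+\min\{J,d\})}{\sqrt d}.$$

**Corollary 2 (The price of determinism).** Suppose Assumptions 1 and 2 hold and $K\ge2$.

(i) For every such law,

$$\frac1{10\sqrt D}\le\Gamma_K\le C'_\omega\frac{\log K}{\sqrt D}.$$

(ii) If the factors are independent and $K\le\exp(d^{\,t})$ for some $t\ge1$, then

$$\Gamma_K\asymp\frac{\log(1+\min\{K,d\})}{\sqrt d},$$

with constants depending only on $\omega$ and $t$.

A small error in the moments can force a large loss in value.

**Corollary 3 (Value lost under tight parity).** There is an absolute $c'>0$ such that, for any $d$ independent factors and any $J\ge1$, some encouragement model with $J+1$ groups has the following properties. Group membership is independent of $X$, and $\tau\equiv1$. A lottery with recommendation rate $1/2$ has no take-up gaps. Every deterministic scorecard with rate at most $1/2$ and all gaps at most $c'\log(1+\min\{J,d\})/\sqrt d$ obtains at most two thirds of that lottery's gain $V(\pi)-V(0)$.

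Conversely, suppose that there are no baseline gaps and that the budget is fixed and positive. Corollary 1, with the zero scorecard supplying the slack, shows that the loss vanishes once the tolerance is of larger order than $\gamma$. For nondegenerate independent factors, the two corollaries therefore locate the critical tolerance up to constants.

### 5.3 Extension: algorithmic advice without recommendation overlap

When past recommendations were deterministic, $\kappa$ is not identified. Algorithm 1 never uses the weights, so Theorem 2 still holds for the true $\kappa$.

The guarantee can also be made uniform over an uncertainty set. Suppose the candidate weights form a class $\mathcal W$ that is covered, to $L^1$ radius $D^{-1/2}$, by at most $\exp(D^t)$ weights. Applying Theorem 2 to the cover gives one deterministic scorecard with

$$\sup_{w\in\mathcal W}\big|\mathbb E[(\sigma-\pi)w]\big|\le C_{\omega,t}\,\frac{1+\log D}{\sqrt D}.$$

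## 6. Stylized Case Studies

### 6.1 Adding correlated risk factors

Let continuous factors have common latent correlation $r\ge0$, so that $D=d/(1+(d-1)r)$. Take $S$ to be the standardized sum of the $Z_i$. Then $\rho_i=D^{-1/2}$ for every $i$. In the setting of (3), the smallest attainable gap, as a fraction of $\kappa$, is as follows.

| | $d=2$ | $d=9$ | $d=100$ | $d\to\infty$ |
|---|---|---|---|---|
| $r=0$ | 0.500 | 0.216 | 0.064 | 0 |
| $r=0.25$ | 0.580 | 0.392 | 0.339 | 0.333 |

With moderate correlation, a hundred factors leave a larger gap than nine independent ones.

### 6.2 Weighted-sum scorecards

A rule that thresholds a weighted sum cannot attain the logarithmic dependence on the number of groups.

**Proposition 2.** Let $X\sim N(0,I_d)$ and $2\le J\le d$. There are $J$ mean-zero weights such that every rule $\sigma=\mathbb 1\{v^\top X>z\}$ with $v\ge0$ and $1/4\le\mathbb E\sigma\le3/4$ satisfies

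$$\max_k\mathbb E[\sigma w_k]\ge\frac{(J/4)^{1/4}}{10\sqrt d}.$$

## 7. Conclusion

A deterministic monotone scorecard can imitate a lottery only by using variation in the risk factors, and every factor it uses pushes in the same direction. The resulting error depends on how many effectively independent factors there are. An agency that needs tighter parity than these bounds allow may have to randomize, or stratify on a variable in which monotonicity is not required.

The constants in Theorems 2 and 3 are not optimized, so for a small decision matrix the useful result is Theorem 1. We have not determined $\Gamma_K$ for negatively correlated factors, or when $\log K$ is superpolynomial in $d$.

## References

Agarwal A, Beygelzimer A, Dudík M, Langford J, Wallach H (2018) A reductions approach to fair classification. *ICML*.

Ben-Or M, Linial N (1985) Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.

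Blum A, Burch C, Langford J (1998) On learning monotone Boolean functions. *FOCS*.

Borell C (1975) The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Bourgain J, Kahn J, Kalai G, Katznelson Y, Linial N (1992) The influence of variables in product spaces. *Israel J. Math.* 77.

Chattopadhyay E, Hatami P, Hosseini K, Lovett S (2019) Pseudorandom generators from polarizing random walks. *Theory Comput.* 15.

Chen W-K, Dafnis N, Paouris G (2015) Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

Cotter A, Narasimhan H, Gupta M (2019) On making stochastic classifiers deterministic. *NeurIPS*.

Dvoretzky A, Wald A, Wolfowitz J (1951) Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

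Kahn J, Kalai G, Linial N (1988) The influence of variables on Boolean functions. *FOCS*.

Keller N (2011) On the influences of variables on Boolean functions in product spaces. *Combin. Probab. Comput.* 20.

Keller N, Mossel E, Sen A (2012) Geometric influences. *Ann. Probab.* 40.

Leinster T, Meckes M (2016) Maximizing diversity in biology and beyond. *Entropy* 18.

O'Donnell R (2014) *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell R, Wimmer K (2013) KKL, Kruskal–Katona, and monotone nets. *SIAM J. Comput.* 42.

Wu J, Chen Y, Liu Y (2022) Metric-fair classifier derandomization. *ICML*.

Yang F, Yang KH (2025) Multidimensional monotonicity and economic applications. arXiv:2502.18876.

Zhou A (2023) Mind the gap: Optimal and equitable encouragement policies. arXiv:2309.07176.

---

# Appendix

Appendix A states the results used without proof. Appendix B treats Gaussian copulas, Appendix C the rounding guarantee, and Appendix D the lower bounds.

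## A. Results from other works

**Gaussian isoperimetry** (Borell 1975). If a set has standard Gaussian measure $p$, its closed Euclidean $t$-enlargement has measure at least $\Phi(\Phi^{-1}(p)+t)$.

**Gaussian Hölder inequality** (Chen et al. 2015, Theorem 1). If $Z\sim N(0,\Sigma)$ has unit variances and $\Sigma\preceq\operatorname{diag}(p_i)$, then $\mathbb E\prod_if_i(Z_i)\le\prod_i(\mathbb Ef_i(Z_i)^{p_i})^{1/p_i}$ for nonnegative measurable $f_i$.

**Harris's inequality** (Harris 1960). Bounded nondecreasing functions of independent real variables have nonnegative covariance.

**Hypercontractivity** (O'Donnell 2014, Chapter 9). A square-integrable function $u$ of independent fair bits, with Walsh coefficients $\hat u(\mathcal S)$, satisfies $\sum_{\mathcal S}3^{-|\mathcal S|}\hat u(\mathcal S)^2\le\|u\|_{4/3}^2$. The case of countably many bits follows by martingale convergence.

We also use Hoeffding's lemma: a centered variable with range in an interval of length $b$ has moment generating function at most $e^{t^2b^2/8}$.

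## B. Proofs for Gaussian copulas

**Proof of Proposition 1.** The optimality conditions for (1) give

$$(\Sigma\nu)_i\ge1/D\ \text{ for all }i,\quad\text{with equality when }\nu_i>0.\tag{4}$$

Restrict to the indices with $\nu_i>0$. Since $\Sigma_{ij}\ge0$ and $2u_iu_j\le u_i^2\nu_j/\nu_i+u_j^2\nu_i/\nu_j$,

$$u^\top\Sigma u\le\sum_iu_i^2\frac{(\Sigma\nu)_i}{\nu_i}=\sum_i\frac{u_i^2}{D\nu_i}.$$

Apply the Gaussian Hölder inequality with $p_i=1/(D\nu_i)$, and then Hoeffding's lemma:

$$\mathbb E\prod_ie^{\nu_iv_i\xi_i}\le\prod_ie^{p_i\nu_i^2v_i^2/8}=\exp\Big(\frac1{8D}\sum_i\nu_iv_i^2\Big).\qquad\square$$

**Proof of Theorem 1.** View $\sigma$ as a nondecreasing function of $Z$, and put $\rho=\rho_{i^*}$. If $\rho=1$, then every $Z_i$ equals $S$, so $\sigma$ is a cutoff on $S$ and equality holds. Otherwise let $\lambda=\rho/\sqrt{1-\rho^2}$.

Write $Z_i=\rho_iS+b_i^\top G$, where $G$ is a standard Gaussian vector independent of $S$ and $\|b_i\|=\sqrt{1-\rho_i^2}$. Let $\mathcal A_s$ be the set of values of $G$ at which $\sigma=1$ when $S=s$. Let $f(s)$ be its Gaussian measure.

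Raise $s$ by $h>0$ and move $G$ by at most $\lambda h$. Each $Z_i$ then changes by at least

$$h\Big(\rho_i-\lambda\sqrt{1-\rho_i^2}\Big)\ge0.$$

So $\mathcal A_{s+h}$ contains the $\lambda h$-enlargement of $\mathcal A_s$. By isoperimetry, $\Phi^{-1}(f(s))-\lambda s$ is nondecreasing as an extended real function.

For the single-factor cutoff, the corresponding function is

$$f_*(s)=\Phi\Big(\lambda s-\Phi^{-1}(1-\beta)/\sqrt{1-\rho^2}\Big).$$

Hence $\Phi^{-1}(f)-\Phi^{-1}(f_*)$ is nondecreasing. Also $\mathbb Ef(S)=\mathbb Ef_*(S)=\beta$. Therefore either $f=f_*$ almost everywhere, or there is $s_0$ with $f\le f_*$ below $s_0$ and $f\ge f_*$ above it. In the first case equality holds. In the second,

$$\mathbb E[(f-f_*)(S)\,\psi(S)]=\mathbb E[(f-f_*)(S)\,(\psi(S)-\psi(s_0))]\ge0.$$

By (2), $\mathbb E[\sigma w_{ab}]=\mathbb E[f(S)\psi(S)]$, which completes the proof. $\square$

**Lemma 1.** Let $(Z_0,S)$ be jointly standard Gaussian with correlation $\rho\ge0$. Then $\mathbb E[\mathbb 1\{Z_0>z\}\operatorname{sign}S]$ equals $\arcsin(\rho)/\pi$ at $z=0$. It is at least $\rho/10$ whenever $1/4\le P(Z_0>z)\le3/4$.

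*Proof.* The derivative of $P(Z_0>z,S>0)$ in the correlation is the bivariate density at $(z,0)$. So the expectation equals

$$\frac1\pi\int_0^\rho\frac{e^{-z^2/(2(1-r^2))}}{\sqrt{1-r^2}}\,dr.$$

This gives the first claim. For the second, $z^2\le0.46$, and the range $r\le\rho/2$ contributes at least $\rho e^{-0.31}/(2\pi)\ge\rho/10$. $\square$

Formula (3) follows by taking $\psi=2\kappa\operatorname{sign}$.

**Lemma 2.** Suppose Assumption 1 holds and $\Sigma$ has nonnegative entries. There is a mean-zero weight $w$ such that $\mathbb E[\sigma w]\ge1/(10\sqrt D)$ for every deterministic scorecard with $1/4\le\mathbb E\sigma\le3/4$.

*Proof.* Take $S=\sqrt D\,\nu^\top Z$, with $\nu$ minimizing (1), and $w=\mathbb E[\operatorname{sign}S\mid X]$. By (4), $\min_i\rho_i=D^{-1/2}$. Apply Theorem 1 with $\psi=\operatorname{sign}$, and then Lemma 1. $\square$

## C. Proofs for monotone rounding

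### C.1 Proof of Theorem 2

Here $C$ denotes constants depending only on $\omega$, and norms are taken under the law of $X$.

The map $(\theta,\xi)\mapsto\theta+\xi\theta(1-\theta)$ is nondecreasing in both arguments on $[0,1]\times[-1,1]$, and it fixes $\theta=0$ and $\theta=1$. By induction every $\theta_{j,n}$ is a scorecard, and so is $\sigma$.

Errors never exceed 1, so we may assume $\ell\le\sqrt D$. Then $N\le C\sqrt D$. Define

$$\delta(x)=\sum_i\nu_i\xi_i(x),\qquad r(x,x')=\sum_i\nu_i\xi_i(x)\xi_i(x'),\qquad\eta=\frac{\omega^2}{64\ell},\qquad\mathcal G=\{|\delta|\le\eta/6\}.$$

**Step 1: consequences of Assumption 3.** The variable $L_v=\sum_i\nu_iv_i\xi_i$ is sub-Gaussian with variance proxy $|v|^2/D$, where $|v|^2=\sum_i\nu_iv_i^2$. Hence $\|L_v\|_2\le|v|/\sqrt D$ and $\|L_v\|_4\le2|v|/\sqrt D$. In particular,

$$\mathbb E|\delta|\le D^{-1/2},\qquad P(\mathcal G^c)\le C\ell/\sqrt D.\tag{5}$$

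For $|g|\le1$, choose $v_i=\mathbb E[\xi_ig]$. Then $|v|^2=\mathbb E[L_vg]\le2|v|\,\|g\|_{4/3}/\sqrt D$, so

$$\sum_i\nu_i\,\mathbb E[\xi_ig]^2\le\frac4D\|g\|_1^{3/2}.\tag{6}$$

Let $X'$ be an independent copy of $X$. Each of $\delta(X)$, $\delta(X')$ and $r(X,X')$ is sub-Gaussian with proxy $1/D$; for $r$, condition on $X'$. By Hölder's inequality,

$$\mathbb E\exp\big(N(|\delta(X)|+|\delta(X')|+|r(X,X')|)\big)\le2e^{9N^2/(2D)}\le C.\tag{7}$$

**Step 2: each layer approaches 0 or 1.** Fix $x\in\mathcal G$ and write $s=\theta(1-\theta)$. One update multiplies $s$ by $1+u$, where

$$u=\xi(1-2\theta)-\xi^2s\in[-1,1].$$

Since $(1-2\theta)^2=1-4s$, we have $u^2\ge\frac12\xi^2(1-4s)-\xi^4s^2\ge\xi^2(\frac12-3s)$.

Put $\alpha=1-1/\ell\ge1/2$. Taylor's theorem and $|\xi|\ge\omega$ give

$$\begin{aligned}(1+u)^\alpha&\le1+\alpha u-\tfrac18\alpha(1-\alpha)u^2\\&\le1+\alpha\xi(1-2\theta)-\tfrac18\alpha(1-\alpha)(3\xi^2s+u^2)\\&\le1+\alpha\xi(1-2\theta)-2\eta.\end{aligned}$$

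The average of the last line over the drawn index is at most $1+|\delta(x)|-2\eta\le1-\eta$. Initially $s^\alpha\le q^\alpha=eq$, and always $s\le s^\alpha$. The same calculation with $\alpha=1/2$ gives the contraction factor $1-\omega^2/128$. Thus, on $\mathcal G$,

$$\mathbf Es_{j,n}\le eq(1-\eta)^n,\qquad\mathbf Es_{j,N}\le(1-\omega^2/128)^N\le\frac1{MD}.\tag{8}$$

**Step 3: the total movement is logarithmic.** At any time, combine the current layers into $\tilde\pi=1-\prod_j(1-\theta_j)$. Initially

$$1-\tilde\pi=\max\{1-\pi,(1-q)^M\},$$

so $|\tilde\pi-\pi|\le1/D$.

At the end, $\sigma$ is the same expression with each layer rounded to 0 or 1. The expression is 1-Lipschitz in each layer, so $|\sigma-\tilde\pi|\le2\sum_js_{j,N}$. By (8), this has expectation at most $2/D$ on $\mathcal G$.

Update $(j,n)$ adds $\xi_ih_{j,n}$ to $\tilde\pi$, where

$$h_{j,n}=s_{j,n}\prod_{j'<j}(1-\theta_{j',N})\prod_{j'>j}(1-\theta_{j',0})$$

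depends only on earlier draws. Fix $x\in\mathcal G$. If $\theta_{j,0}(x)=0$, then $h_{j,n}(x)=0$. Otherwise $\theta_{j',0}(x)=q$ for all $j'<j$, and (8) gives

$$\mathbf E\theta_{j',N}=q+\delta\sum_{n<N}\mathbf Es_{j',n}\ge q-eq/6\ge q/2.$$

For fixed $x$ the layers are independent. So in both cases

$$\mathbf Eh_{j,n}(x)\le eq(1-\eta)^n(1-q/2)^{j-1},\qquad\sum_{j,n}\mathbf Eh_{j,n}(x)\le2e/\eta.\tag{9}$$

**Step 4: each update moves little mass.** Given the past, one update multiplies the expectation of $\theta(x)\theta(x')$ by at most $1+|\delta(x)|+|\delta(x')|+|r(x,x')|$. Integrating over $(X,X')$ and using (7) gives $\mathbf E\|\theta_{j,n}\|_1^2\le Cq^2$.

Let $H_{j,n}=\|h_{j,n}\mathbb 1_{\mathcal G}\|_1$, which is at most $\|\theta_{j,n}\|_1$. By Cauchy–Schwarz and (9),

$$Q:=\sum_{j,n}\mathbf EH_{j,n}^{3/2}\le\sum_{j,n}(\mathbf EH_{j,n})^{1/2}(\mathbf EH_{j,n}^2)^{1/2}\le Cq^{3/2}\cdot\frac2\eta\cdot\frac4q\le C\ell\sqrt q.\tag{10}$$

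**Step 5: summing the errors.** Update $(j,n)$ changes $\mathbb E[\tilde\pi w_k\mathbb 1_{\mathcal G}]$ by $\mathbb E[\xi_ih_{j,n}w_k\mathbb 1_{\mathcal G}]$. The conditional mean of this change is $\mathbb E[\delta h_{j,n}w_k\mathbb 1_{\mathcal G}]$.

For every $k$, the absolute conditional means sum to at most $\mathbb E[|\delta|\mathbb 1_{\mathcal G}\sum_{j,n}h_{j,n}]$. By (5) and (9), this has expectation at most $C\ell/\sqrt D$.

Let $\mathcal M_k$ be the sum of the centered changes, which are martingale differences. By (6), $\mathbf E\mathcal M_k^2\le4Q/D$. Therefore

$$\mathbf E\max_k|\mathcal M_k|\le2\sqrt{KQ/D}.$$

Each change also lies in $[-H_{j,n},H_{j,n}]$. Applying Hoeffding's lemma conditionally, for $t>0$,

$$\mathbf E\exp\Big(\pm t\mathcal M_k-\frac{t^2}2\sum_{j,n}H_{j,n}^2\Big)\le1.$$

Sum over $k$ and both signs, and use Jensen's inequality and $H_{j,n}^2\le H_{j,n}^{3/2}$. This gives $\mathbf E\max_k|\mathcal M_k|\le\log(2K)/t+tQ/2$. Optimizing $t$ gives the bound $\sqrt{2Q\log2K}$.

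Since $\sqrt q\,K_*\le1$, the smaller of the two bounds is at most $2\sqrt{QK_*/D}\le C\sqrt{\ell/D}$. Adding the conditional means, $P(\mathcal G^c)$ and the two end errors from Step 3 gives a total of at most $C\ell/\sqrt D$. $\square$

### C.2 Proof of Corollary 1

Let $\pi_0$ have slack $s$. The scorecard $(1-\gamma/s)\pi+(\gamma/s)\pi_0$ has slack at least $\gamma$ and loses at most $\gamma/s$ in the objective. By Theorem 2, some rounding of it changes each of the $K$ moments by at most $\gamma$. $\square$

## D. Proofs of the lower bounds

### D.1 Proof of Theorem 3

Here $C$ denotes absolute constants. Adding zero weights if needed, we may assume $J\le d$. By Lemma 2, we may also assume that $J$ exceeds any fixed absolute constant.

Write each $X_i$ as a nondecreasing function of $U_i$, where the $U_i$ are independent and uniform on $(0,1)$. It suffices to construct the weights as functions of $U$. Conditioning them on $X$ preserves their bounds, their means and their moments against $\sigma$.

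We use $J-1$ weights to show that no binary digit of $U$ is often decisive. The last weight bounds the total influence of the digits.

**Step 1: binary digits.** Let $e=(i,m)$ index the $m$th digit of $U_i$. Let $\mathcal P_e$ be the event that flipping this digit changes $\sigma$. Write $\mathbb E_i$ for integration over $U_i$ alone, and define

$$t_i=\min\{\mathbb E_i\sigma,1-\mathbb E_i\sigma\},\qquad\varphi_m(u)=\mathbb 1\{u\ge1-2^{-m}\}-\mathbb 1\{u<2^{-m}\}.$$

As a function of $U_i$, $\sigma$ is the indicator of an upper interval. Flipping digit $m$ preserves measure and moves $U_i$ by $2^{-m}$. Hence

$$\mathbb E_i[\sigma\varphi_m(U_i)]=\min\{t_i,2^{-m}\},\qquad\mathbb E_i\mathbb 1_{\mathcal P_e}\le2\min\{t_i,2^{-m}\}.\tag{11}$$

Put $\varphi=\sum_{m\ge1}\varphi_m$. Its absolute value is the length of the initial run of equal digits. So $\varphi$ has mean zero, variance 6 and finite fourth moment.

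**Step 2: the weights.** Partition the factors into $J-1$ nonempty blocks of size at most $4d/J$. For a block $\mathcal B$ of size $n$, use the weight

$$\psi_n\Big(\sum_{i\in\mathcal B}\varphi_1(U_i)\Big),\qquad\psi_n(y)=\frac y{\sqrt n+|y|}.$$

For an absolute constant $L\ge4$ chosen below, set

$$\chi(y)=(1-|y|/L)_+,\qquad S=\frac1{\sqrt d}\sum_i\varphi(U_i),\qquad S_i=S-\frac{\varphi(U_i)}{\sqrt d},$$

$$W=\frac1{\sqrt d}\sum_i\varphi(U_i)\chi(S_i).$$

The last weight is $W/L$ clipped to $[-1,1]$. All $J$ weights are odd under $U\mapsto1-U$, so they have mean zero.

Fix $\sigma$ with $1/4\le\mathbb E\sigma\le3/4$, and put $I=\sqrt d\max_k\mathbb E[\sigma w_k]$. We must show that $I\ge c\log J$, so we may assume $I\le J^{1/4}$.

**Step 3: every digit has small influence.** Let $i$ lie in a block of size $n$ with weight $w$. Let $y$ be the sum of the other signs in that block. Harris's inequality gives $\operatorname{Cov}(\mathbb E_i\sigma,\mathbb E_iw)\ge0$. By the law of total covariance and (11),

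$$\frac I{\sqrt d}\ge\mathbb E\Big[t_i\,\frac{\psi_n(y+1)-\psi_n(y-1)}2\Big]\ge\mathbb E\Big[\frac{t_i\sqrt n}{(\sqrt n+1+|y|)^2}\Big].$$

We have $t_i\le1/2$ and $\mathbb E(\sqrt n+1+|y|)^2\le9n$. Cauchy–Schwarz therefore gives $(\mathbb Et_i)^2\le\frac92I\sqrt{n/d}\le9J^{-1/4}$. By (11),

$$P(\mathcal P_e)\le6J^{-1/8}\quad\text{for every digit }e.\tag{12}$$

**Step 4: the localized total influence is $O(I+1)$.** Let $\bar v=d^{-1}\sum_i\varphi(U_i)^2$. Since $\chi$ is $1/L$-Lipschitz,

$$|W|\le|S|\chi(S)+\bar v/L\le L/4+\bar v/L.$$

Thus $(|W|-L)_+\le(\bar v-12)_+\le(\bar v-6)^2/24$, which has mean at most $C/d$. It follows that $\mathbb E[\sigma W]\le LI/\sqrt d+C/d$. Since $S_i$ does not depend on $U_i$, (11) gives

$$\sum_{e=(i,m)}\mathbb E[\chi(S_i)\mathbb 1_{\mathcal P_e}]\le2\sqrt d\,\mathbb E[\sigma W]\le2LI+C.\tag{13}$$

**Step 5: the two bounds force $I\ge c\log J$.** Define

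$$\partial_ef=\tfrac12(f-f\circ\mathrm{flip}_e),\qquad\|u\|_*^2=\sum_{\mathcal S\ne\emptyset}\frac{\hat u(\mathcal S)^2}{|\mathcal S|}\le\|u\|_2^2.$$

The operator $\partial_e$ keeps exactly the Walsh terms that contain $e$. Hence $\operatorname{Var}f=\sum_e\|\partial_ef\|_*^2$.

Apply this to $f=\sigma\chi(S)$. For $e=(i,m)$, write $\partial_ef=u_e+\partial_ez_i$, where

$$u_e=\chi(S_i)\,\partial_e\sigma,\qquad z_i=\sigma\,(\chi(S)-\chi(S_i)).$$

The function $u_e$ is supported on $\mathcal P_e$. Split its Walsh expansion at any degree $r>0$. Hypercontractivity and Hölder's inequality give

$$\|u_e\|_*^2\le\frac{\|u_e\|_2^2}r+3^r\|u_e\|_{4/3}^2\le\Big(\frac1r+3^rP(\mathcal P_e)^{1/2}\Big)\|u_e\|_2^2.$$

Choose $r$ with $3^r=J^{1/32}$. Since $\|u_e\|_2^2\le\mathbb E[\chi(S_i)\mathbb 1_{\mathcal P_e}]$, (12) and (13) yield

$$\sum_e\|u_e\|_*^2\le\frac{C(LI+1)}{\log J}.$$

Next, $|z_i|\le|\varphi(U_i)|/(L\sqrt d)$, and $\partial_ez_i$ vanishes unless the flip changes $\sigma$ or $\varphi(U_i)$. Changing $\varphi(U_i)$ requires the first $m-1$ digits to agree. So this flip-invariant event has probability at most $6\cdot2^{-m}$. By Cauchy–Schwarz,

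$$\sum_e\|\partial_ez_i\|_2^2\le\sum_{i,m}\frac{\|\varphi\|_4^2\,(6\cdot2^{-m})^{1/2}}{L^2d}\le\frac C{L^2}.$$

Finally, $\|\sigma-f\|_2\le\|S\|_2/L=\sqrt6/L$ and $\operatorname{Var}\sigma\ge3/16$. The triangle inequality gives

$$\frac{\sqrt3}4\le\frac CL+\Big(\frac{C(LI+1)}{\log J}\Big)^{1/2},$$

where $C$ does not depend on $L$. Fix $L$ so that $C/L\le1/5$. Then $LI+1$ is at least an absolute constant times $\log J$, which proves the claim for large $J$. $\square$

### D.2 Remaining proofs

**Proof of Corollary 2.** The upper bounds follow from Proposition 1 and Theorem 2. In (ii), note that $1+\log(d\log2K)\le C_t\log(1+d)$.

For the lower bounds, take $\pi\equiv1/2$ and the constant weight 1. Add the weight from Lemma 2 for (i), or the $K-1$ weights from Theorem 3 for (ii). If $\mathbb E\sigma\notin[1/4,3/4]$, the constant weight has error above $1/4$. Otherwise the cited result applies. $\square$

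**Proof of Corollary 3.** Take the weights from Theorem 3 and put $w_0=0$. Let $A$ be uniform on $\{0,\dots,J\}$ and independent of $X$. Set baseline take-up to $1/4$, $\kappa(x,k)=(1+w_k(x))/4$, and $Y=T$.

Then $\Delta_{k0}(\pi)=\mathbb E[\pi w_k]/4$. The lottery $\pi\equiv1/2$ has no gaps and gains $1/8$.

Choose $c'<c/4$ small enough that the tolerance $\epsilon$ in the statement never exceeds $1/48$. By Theorem 3 and the budget, a feasible deterministic scorecard has $\mathbb E\sigma<1/4$. It raises take-up by less than $1/16$ in group 0, and so by less than $1/16+\epsilon\le1/12$ in every group. Its gain is therefore at most two thirds of $1/8$. $\square$

**Proof of Proposition 2.** Use the blocks from Step 2 of Appendix D.1. Take as weights the signs of the $J-1$ block sums of $X$ and the sign of the total sum.

Normalize $\|v\|_2=1$. The correlation of $v^\top X$ with the total sum is $\|v\|_1/\sqrt d$. Its correlation with some block sum is at least $\|v\|_\infty/\sqrt{4d/J}$. Since $\|v\|_1\|v\|_\infty\ge1$, the larger of these is at least $(J/4)^{1/4}/\sqrt d$. Lemma 1 completes the proof. $\square$
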